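# On the Existence of Causal Abstractions: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Otsuka and Saigo (2022) that a causal mechanism has a deterministic abstraction if and only if it is causally homogeneous. Read entry by entry, the equation defining an abstraction is the equation defining homogeneity, so the high-level mechanism need not be constructed. The proof uses no block decomposition, section, or choice of representatives, and it also shows that the high-level mechanism is stochastic and unique. We then derive the criterion for a whole model, which needs an additional agreement condition when variables are merged.

## 1. Introduction

A causal model can be coarse-grained by ceasing to distinguish some values of its variables. The coarse variables, however, need not obey any mechanism of their own, because two identified values of a cause may have different effects. Otsuka and Saigo (2022, Theorem 8) determined when a coarse mechanism exists: the original mechanism must be *causally homogeneous*. Their proof is a calculation with block matrices. The condition is a version of lumpability for Markov chains (Kemeny and Snell, 1960), for which other short proofs are known.

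In this paper we prove the theorem in its full generality from one observation. The definition of homogeneity supplies a table of constants, and the equations required of that table are exactly those required of the coarse mechanism. Both implications therefore follow at once. The ingredients are standard, and the simplification lies in the steps that can be omitted.

Section 2 recalls causal models and their abstractions. Section 3 proves, for completeness, the companion result on interventions. Section 4 reviews earlier proofs and says what ours saves. Section 5 contains the main proof, which uses only matrix multiplication and can be read independently, and applies it to whole models. Section 6 concludes.

## 2. Causal Models and Their Abstractions

We use the framework of Jacobs et al. (2019), as adapted by Otsuka and Saigo. The category $\mathsf{Stoch}$ has finite sets as objects. A morphism $f:X\to Y$ is a *stochastic matrix*: its entries $f(y\mid x)$ are nonnegative, and each column $f(\cdot\mid x)$ sums to 1. Composition is matrix multiplication.

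A finite directed acyclic graph $G$ determines a category $\mathsf{Syn}_G$ of string diagrams. Each vertex $Y$ contributes a string and two *generators*:

- a mechanism $m_Y:\mathrm{PA}(Y)\to Y$, whose inputs are the parents of $Y$;
- an intervened state $s_Y$, with output $Y$ and no input.

Diagrams are built freely from the generators and from copying, swapping and discarding, by sequential and parallel composition. The usual laws are imposed. In particular, discarding all outputs of a diagram equals discarding its inputs. A *causal model* is a structure-preserving functor $F_G:\mathsf{Syn}_G\to\mathsf{Stoch}$. It amounts to an arbitrary choice of a nonempty finite set for each vertex and a stochastic matrix for each generator.

A graph homomorphism $\phi:G\to H$ gives a structure-preserving functor $\Phi:\mathsf{Syn}_G\to\mathsf{Syn}_H$ by
$$
\Phi(Y)=\phi(Y),\qquad \Phi(s_Y)=s_{\phi(Y)},\qquad \Phi(m_Y)=m_{\phi(Y)}\cdot w_Y ,
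$$
where $w_Y$ connects the images of the parents of $Y$ to the inputs of $m_{\phi(Y)}$. We call $\phi$ *parent-preserving* if it maps each $\mathrm{PA}(Y)$ bijectively onto $\mathrm{PA}(\phi(Y))$. In that case $w_Y$ just matches corresponding strings, and we suppress it. In other cases Otsuka and Saigo leave the connection implicit, and we allow $w_Y$ to be any fixed diagram containing no mechanism.

**Definition 1 ($\Phi$-abstraction).** A model $F_H$ is a *$\Phi$-abstraction* of $F_G$ if there is a natural transformation $\alpha:F_G\Rightarrow F_H\Phi$. This means a family of stochastic matrices satisfying
$$
\alpha_B\cdot F_G(d)=F_H\Phi(d)\cdot\alpha_A \tag{1}
$$
for every diagram $d:A\to B$.

Natural transformations between models on one graph were studied earlier by Fong (2013). For later categorical accounts of abstraction, see Englberger and Dhami (2025) and Lorenz and Tull (2026).

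## 3. Intervention

For a set $S$ of vertices, the functor $\mathsf{cut}_S$ replaces $m_Y$ by $s_Y\cdot\mathrm{discard}$ for each $Y\in S$, and fixes all objects and all other generators. The next result is Theorem 4 of Otsuka and Saigo. We follow their argument, supplying a proof of the lemma on which it rests.

**Theorem 2.** *For every set $S$ of vertices of $H$, a natural transformation $\alpha:F_G\Rightarrow F_H\Phi$ is also a natural transformation*
$$
F_G\cdot\mathsf{cut}_{\phi^{-1}(S)}\Rightarrow F_H\cdot\mathsf{cut}_S\cdot\Phi .
$$

*Proof.* The functors $\mathsf{cut}_S\cdot\Phi$ and $\Phi\cdot\mathsf{cut}_{\phi^{-1}(S)}$ both agree with $\Phi$ on objects, on states, and on mechanisms $m_Y$ with $\phi(Y)\notin S$. Both send any other $m_Y$ to $s_{\phi(Y)}\cdot\mathrm{discard}$, because $\mathrm{discard}\cdot w_Y=\mathrm{discard}$. The functors are therefore equal, and the required equation for a diagram $d$ is (1) applied to $\mathsf{cut}_{\phi^{-1}(S)}(d)$. ∎

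Thus an abstraction, once it exists, respects interventions. We now turn to existence.

## 4. Comparison with Existing Proofs

For one mechanism $f:X\to Y$, the problem is to solve $\alpha_Y\cdot f=g\cdot\alpha_X$ for a stochastic matrix $g$, where $\alpha_X$ and $\alpha_Y$ merge values into cells. We know of three approaches.

Otsuka and Saigo (2022, Appendix A) reorder the values so that the cells are contiguous, partition the matrices, expand two block products, and compare them. They leave implicit the check that the resulting $g$ is stochastic.

The classical matrix treatment of lumpability (Kemeny and Snell, 1960, §6.3) concerns the case $X=Y$ with a single partition. It introduces a *section*, that is, a stochastic right inverse $u$ of $\alpha_X$, and studies the candidate $g=\alpha_Y\cdot f\cdot u$. Lumpability for rectangular matrices with two partitions appears, for instance, in Kuan (2017).

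The third approach is the shortest and the closest to ours. It defines each column of $g$ from a representative of the corresponding cell, checks that the choice does not matter, and verifies the equation. The converse is argued separately. Baez and Courser (2018, Theorem 3.10) do this for continuous-time chains, using sections for the converse and for uniqueness. The same construction is standard for quotients by probabilistic bisimulations (cf. de Vink and Rutten, 1999).

Our proof keeps only the evaluation of the two sides of the equation, a step that all these approaches contain in some form. Englberger and Dhami (2025, proof of Theorem 3.1) also make this evaluation, for an abstraction that is already given. We apply it to an arbitrary real matrix, which settles both directions together and removes the construction.

The saving over the third approach is small, and we claim no new technique. It comes from keeping the constants that appear in Otsuka and Saigo's definition. If homogeneity were instead defined by comparing pairs of values in a cell, the step with representatives would be needed to recover those constants.

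## 5. Existence Conditions for a Deterministic Abstraction

Let $f:X\to Y$ be a stochastic matrix, and let $\tau_X:X\to X'$ and $\tau_Y:Y\to Y'$ be surjections of finite sets. Any of these sets may consist of joint values of several variables. The fibers of $\tau_X$ and $\tau_Y$ are called *cells*. The induced *deterministic transformations* are the stochastic matrices
$$
\alpha_X(x'\mid x)=[\tau_X(x)=x'],\qquad \alpha_Y(y'\mid y)=[\tau_Y(y)=y'],
$$
where $[P]$ is 1 if $P$ holds and 0 otherwise.

**Definition 3 (causal homogeneity).** The matrix $f$ is *causally homogeneous* if there are real constants $c(y'\mid x')$ such that
$$
\sum_{y:\ \tau_Y(y)=y'} f(y\mid x)\;=\;c\bigl(y'\mid\tau_X(x)\bigr)\qquad\text{for all }x\in X,\ y'\in Y'. \tag{2}
$$
We call such a matrix $c$ a *table of constants* for $f$.

This is Definition 7 of Otsuka and Saigo. They write it as $1^T\cdot f_i^j=c_i^j\cdot 1^T$, where $f_i^j$ is the submatrix with columns in the $i$-th cell of $X$ and rows in the $j$-th cell of $Y$. Equation (2) is the entry of that identity in column $x$. The constants are not assumed to be nonnegative or normalized.

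**Theorem 4 (Otsuka and Saigo, 2022, Theorem 8).** *A stochastic matrix $g:X'\to Y'$ with $\alpha_Y\cdot f=g\cdot\alpha_X$ exists if and only if $f$ is causally homogeneous. Moreover, $g$ is then unique and is the table of constants for $f$.*

*Proof.* For any real matrix $c$ with rows indexed by $Y'$ and columns by $X'$, the two sides of (2) are
$$
\sum_{y}[\tau_Y(y)=y']\,f(y\mid x)=(\alpha_Y\cdot f)(y'\mid x),
\qquad
\sum_{x'}c(y'\mid x')\,[\tau_X(x)=x']=(c\cdot\alpha_X)(y'\mid x).
$$
So the tables of constants are exactly the real solutions of $\alpha_Y\cdot f=c\cdot\alpha_X$. Since $\tau_X$ is onto, (2) prescribes every column of a solution to be a column of the stochastic matrix $\alpha_Y\cdot f$. A solution is therefore stochastic and unique. ∎

For example, let $X$ and $Y$ have three values each, and merge the first two values of both. Then
$$
f=\begin{pmatrix}.1&.3&.5\\ .3&.1&.2\\ .6&.6&.3\end{pmatrix}
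\quad\text{gives}\quad
\alpha_Y\cdot f=\begin{pmatrix}.4&.4&.7\\ .6&.6&.3\end{pmatrix},
\qquad
g=\begin{pmatrix}.4&.7\\ .6&.3\end{pmatrix}.
$$
The two merged causes act differently on $Y$ but identically on $Y'$, and $g$ lists their common column once.

Because Theorem 4 identifies $g$, it also tells us when the abstractions of separate mechanisms fit into one model. Let $F_G$ be a model and let $\phi:G\to H$ be parent-preserving. Fix a nonempty finite value set for each vertex of $H$, and a surjection $\tau_Y$ from each $F_G(Y)$ onto the value set of $\phi(Y)$. Extend these maps to tuples coordinatewise, and let $\alpha$ be the induced family of deterministic transformations.

**Corollary 5.** *There is a model $F_H$ with the given value sets for which $\alpha:F_G\Rightarrow F_H\Phi$ is natural if and only if*

1. *$F_G(b)$ is causally homogeneous for every generator $b$, and*
2. *generators with the same image under $\Phi$ have the same table of constants.*

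The proof is in Appendix A.

The second condition is automatic when $\phi$ is injective, but it cannot be dropped in general. Let $G$ have two isolated binary variables with distributions $(1/2,1/2)$ and $(1/3,2/3)$. Let $\phi$ send both to one binary variable, and let both maps $\tau$ be identities. Every generator is interpreted by a matrix with one column, and so is homogeneous. Yet the distribution of the high-level variable would have to equal both given distributions.

The informal model-level summary in Otsuka and Saigo (2022, §7) should therefore be read with the second condition included whenever merged variables are transformed separately. Their theorem on a single mechanism is unaffected.

## 6. Discussion

We have shown that causal homogeneity and deterministic abstraction impose the same linear equations on the same unknown matrix. The only apparent difference is that an abstraction must be stochastic, and surjectivity of $\tau_X$ makes this automatic. Surjectivity of $\tau_Y$ is never used.

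For a whole model, the maps on values thus leave no freedom in the high-level mechanisms that they reach. In the setting of Corollary 5, an abstraction can fail in just two ways: a mechanism may have no table of constants, or two merged generators may have different tables.

## Appendix A. Proof of Corollary 5

Applying functions coordinatewise commutes with copying, swapping and discarding, so (1) holds for these operations. Equation (1) is also preserved by sequential and parallel composition. Hence $\alpha$ is natural exactly when (1) holds for every generator $b$.

Since $\phi$ is parent-preserving, the coordinatewise map from the input values of $b$ to those of $\Phi(b)$ is onto. By Theorem 4, equation (1) holds for $b$ exactly when $F_G(b)$ is causally homogeneous and $F_H(\Phi(b))$ is its unique table of constants. Both conditions are therefore necessary.

Conversely, suppose that they hold. Assign to each generator $\Phi(b)$ the table of constants for $F_G(b)$. This table exists by the first condition, depends only on $\Phi(b)$ by the second, and is stochastic by Theorem 4. Assign arbitrary stochastic matrices to the remaining generators of $\mathsf{Syn}_H$. The resulting model $F_H$ satisfies (1) for every generator of $\mathsf{Syn}_G$, so $\alpha$ is natural. ∎
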